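# A short proof of necessary optimality conditions for distributed and (Neumann) boundary control of the Burgers equation in the fixed final horizon case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of B. Sun's maximum principle for distributed control of the viscous Burgers equation on a fixed horizon, and of its Neumann counterpart. A single energy estimate, used twice, produces the adjoint state and bounds the nonlinear remainder. The cost is assumed either to have a continuously differentiable integrand with a locally uniform integral bound, or to have the descent property on which Sun's proof rests. The control set need only be convex, and the multiplier is always normal. The inequality holds in integrated form for every such set, and at almost every time for pointwise constraints. Counterexamples show that this last restriction cannot be dropped and that Sun's two free final horizon theorems fail as stated.

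**Keywords:** Burgers equation, optimal control, maximum principle, necessary optimality condition, energy estimate, adjoint state.

## 1 Introduction

The Burgers equation combines diffusion with quadratic transport in one space variable. This makes it a standard test case for methods aimed at the control of fluids.

Its optimality conditions have been derived in several ways. Volkwein in [12, 13] treats distributed and boundary controls with tracking costs. He proves that the linearized state operator is surjective and applies a Lagrange multiplier theorem. Tröltzsch and Volkwein in [10] analyse an SQP method for the resulting system, and Trélat et al. in [8] study the turnpike behaviour of such a system. The textbook route, presented for semilinear equations by Tröltzsch in [9], is to solve the linearized equation, differentiate the control-to-state map, solve the adjoint equation and integrate by parts. Sun in [6] considers general costs by the Dubovitskii–Milyutin method [2]. His proof computes three cones and their duals, and then splits into cases according to whether the linearized system is controllable.

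In this paper, we reprove the main theorem of [6], which is Theorem 3 there, and its Neumann version, Theorem 5 there. The control problem has no terminal constraint. The one introduced in the proof in [6] can be omitted, and the controllability question disappears with it. What remains follows from one estimate, because the quadratic term does not contribute to the Dirichlet energy balance.

The individual devices are known. Working with the increment of the cost goes back to Rozonoer [5]. Chertovskih et al. in [1] obtain an exact increment formula for globally Lipschitz semilinear equations by differentiating the flow. Closest to our use of the increment, Ito, Kunisch and Peichl in [3] differentiate shape functionals without differentiating the state. Solving an equation by duality from an estimate for its transpose is the idea behind the projection lemma of Lions [4].

Letting one estimate serve both purposes has two advantages. Firstly, the proof needs no multiplier theorem, implicit function theorem, interpolation inequality or existence theory for linear parabolic equations. Its tools are Gronwall's inequality, the Riesz representation theorem and dominated convergence. Secondly, the conclusion is sharper than in [6]. The cost multiplier is $1$, the adjoint state vanishes at the final time, and the convex control set need not be closed or have interior points. The differentiability assumption and the meaning of the control constraint in [6] both need to be made precise, which is done in Section 2.

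Section 3 contains the whole proof of the main theorem. Section 4 gives a counterexample to the free final horizon statements of [6]. Section 5 treats Neumann control. Section 6 shows that the pointwise inequality can fail for a constraint that is not pointwise, and Section 7 concludes. The proofs in Sections 3 and 5 do not use Sections 4 and 6.

## 2 Optimal distributed control problem

Fix $T,\nu>0$. Put $Q=(0,T)\times(0,1)$, $H=L^2(0,1)$ with norm $\|\cdot\|$, and $V=H_0^1(0,1)$ with norm $\|v\|_V=\|v_x\|$. Let

$$W=\{w\in L^2(0,T;V)\mid w_t\in L^2(0,T;V^*)\},\qquad W_0=\{w\in W\mid w(0)=0\}.$$

We use the standard facts that $W$ embeds continuously in $C([0,T];H)$ and that $\frac{d}{dt}\langle p,q\rangle_H=\langle p_t,q\rangle+\langle q_t,p\rangle$ for $p,q\in W$ [7, Ch. III]. Write

$$\|w\|_E=\|w\|_{C([0,T];H)}+\|w\|_{L^2(0,T;V)},\qquad \|g\|_*=\|g\|_{L^2(0,T;V^*)}.$$

Since $\|v\|_\infty\le\|v\|_V$, the norm of $V^*$ is at most that of $L^1(0,1)$. The Cauchy–Schwarz inequality therefore gives

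$$\|pq_x\|_*\le\|p\|_{C([0,T];H)}\|q\|_{L^2(0,T;V)}.\tag{1}$$

For $f\in L^2(0,T;V^*)$, $y_0\in H$ and a control $u\in L^2(0,T)$, the state is the unique weak solution $y\in W$ of

$$y_t-\nu y_{xx}+yy_x=f(t,x)+u(t),\qquad y(t,0)=y(t,1)=0,\qquad y(0)=y_0.\tag{2}$$

As in [6], its existence and uniqueness are taken from [11]. Given a convex set $U_{\rm ad}\subset L^2(0,T)$, the problem is

$$\min_{u\in U_{\rm ad}}J(y,u),\qquad J(y,u)=\iint_Q L\big(y(t,x),u(t),t,x\big)\,dx\,dt.\tag{3}$$

Let $(y^*,u^*)$ be an optimal pair with finite cost. Put $\nabla L=(L_y,L_u)$, let $L_y^*,L_u^*$ be the values of these derivatives along the optimal pair, and set

$$J'(\xi,h)=\iint_Q(L_y^*\xi+L_u^*h)\,dx\,dt.$$

**The cost.** We take assumptions (a) and (b) of [6] in the following precise form.

(a) $L$ and $\nabla L$ are measurable in $t$ and continuous in $(y,u,x)$.

(b) For each $u\in U_{\rm ad}$ there are $\delta\in(0,1]$ and $m\in L^2(0,T)$ such that
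$$\int_0^1\big|\nabla L\big(y,\,u^*+s(u-u^*),\,t,x\big)\big|\,dx\le m(t)\quad\text{a.e.}$$
whenever $y\in W$, $\|y-y^*\|_E\le\delta$ and $0\le s\le\delta$.

The wording in [6] asks that $L$ be continuous, that its partial derivatives exist, and that their absolute integrals in $x$ be bounded in $t$. It does not mention continuity of the derivatives or uniformity of the bound. Some such reading is needed for the chain rule used there, as $yu/\sqrt{y^2+u^2}$ shows at the origin. The proof in [6] uses its assumptions only through the following property, asserted in its Section 3.1.

(D) The function $\int_0^1(|L_y^*|+|L_u^*|)\,dx$ belongs to $L^2(0,T)$, and each $(\xi,h)\in W\times L^2(0,T)$ with $J'(\xi,h)<0$ is a direction of decrease. That is, $J(y^*+\varepsilon\xi',u^*+\varepsilon h')<J(y^*,u^*)$ for all small $\varepsilon>0$ and all $(\xi',h')$ near $(\xi,h)$.

We prove the theorem under (a) and (b), and also under (D) alone. It therefore covers every cost to which the argument of [6] applies.

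**The constraint.** In [6], $U_{\rm ad}$ denotes both a set of functions and, in the condition "$u(t)\in U_{\rm ad}$ a.e.", a set of values. To cover both meanings, call $U_{\rm ad}$ *pointwise* if
$$\mathbf 1_Su+\mathbf 1_{(0,T)\setminus S}\,\tilde u\in U_{\rm ad}$$
for all $u,\tilde u\in U_{\rm ad}$ and all measurable $S\subset(0,T)$. Every constraint of the form $u(t)\in M(t)$ a.e. is pointwise.

## 3 The Pontryagin maximum principle

By (1), the formula

$$Pw=w_t-\nu w_{xx}+(y^*w)_x$$

defines a linear map $P:W_0\to L^2(0,T;V^*)$. We never need to know that it is surjective.

### 3.1 The energy estimate

**Theorem 1.** *There is a constant $C$, depending only on $\nu$ and $y^*$, such that*

$$\|w\|_E\le C\,\|Pw+\sigma ww_x\|_*\qquad\text{for all }w\in W_0,\ \sigma\in\{0,1\}.\tag{4}$$

*Proof.* Pair $g=Pw+\sigma ww_x$ with $w$. Since $\int_0^1w^2w_x\,dx=0$,

$$\frac12\frac{d}{dt}\|w\|^2+\nu\|w\|_V^2=\langle g,w\rangle+\int_0^1y^*ww_x\,dx\le\big(\|g\|_{V^*}+\|y^*\|_V\|w\|\big)\|w\|_V.$$

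By Young's inequality,

$$\frac{d}{dt}\|w\|^2+\nu\|w\|_V^2\le\frac2\nu\big(\|g\|_{V^*}^2+\|y^*\|_V^2\|w\|^2\big).$$

As $\|y^*\|_V^2$ is integrable and $w(0)=0$, Gronwall's inequality gives (4). □

### 3.2 The adjoint system

**Theorem 2.** *Under (a) and (b), or under (D), there is $z\in W$ such that*

$$\iint_QL_y^*w\,dx\,dt=-\int_0^T\langle Pw,z\rangle\,dt\qquad\text{for all }w\in W_0,\tag{5}$$

*and $z$ solves*

$$z_t+\nu z_{xx}+y^*z_x=L_y^*,\qquad z(t,0)=z(t,1)=0,\qquad z(T)=0.\tag{6}$$

*Proof.* Either assumption gives $\|L_y^*\|_*<\infty$. By (4) with $\sigma=0$, the linear functional $Pw\mapsto-\iint_QL_y^*w\,dx\,dt$ is well defined and bounded on the range of $P$. Extend it to the Hilbert space $L^2(0,T;V^*)$ and represent it by an element $z$ of the dual space $L^2(0,T;V)$. This is (5).

Taking $w\in C_c^\infty(Q)$ in (5) gives the differential equation in (6). That equation and (1) show that $z\in W$. Integration by parts now reduces (5) to $\langle w(T),z(T)\rangle_H=0$. The choice $w=tv$ with $v\in V$ arbitrary gives $z(T)=0$. □

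### 3.3 The increment of the cost

Fix $u\in U_{\rm ad}$ and put $h=u-u^*$. The control $u_n=u^*+h/n$ is admissible. Write its state as $y^*+w_n$. Subtracting the two state equations gives

$$Pw_n+w_n(w_n)_x=h/n,\qquad w_n\in W_0.\tag{7}$$

By (4) with $\sigma=1$, we have $\|w_n\|_E=O(1/n)$. Hence $\|w_n(w_n)_x\|_*=O(1/n^2)$ by (1). Inserting (7) into (5), we obtain

$$J'(w_n,h/n)=\frac1n\int_0^T\bar a\,h\,dt+O\Big(\frac1{n^2}\Big),\qquad \bar a(t)=\int_0^1(L_u^*-z)\,dx.\tag{8}$$

### 3.4 Maximum principle of problem (3)

Assume (a) and (b). By the fundamental theorem of calculus, the nonnegative number $J(y^*+w_n,u_n)-J(y^*,u^*)$ differs from $J'(w_n,h/n)$ by at most

$$\int_0^T\rho_n\big(\|w_n\|_V+|h|/n\big)\,dt\le\|\rho_n\|_{L^2(0,T)}\,O(1/n),$$

where

$$\rho_n(t)=\int_0^1\!\!\int_0^1\big|\nabla L(y^*+\theta w_n,u^*+\theta h/n,t,x)-\nabla L(y^*,u^*,t,x)\big|\,dx\,d\theta.$$

Since $\sum_n\|w_n\|_{L^2(0,T;V)}^2<\infty$, for almost every $t$ we have $w_n(t,\cdot)\to0$ uniformly. Thus $\rho_n\to0$ a.e. by (a). By (b), $\rho_n\le2m$ for large $n$, so $\|\rho_n\|_{L^2}\to0$. Multiplying (8) by $n$ and letting $n\to\infty$ yields $\int_0^T\bar a\,h\,dt\ge0$.

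Assume (D) instead. From $w_t=Pw+\nu w_{xx}-(y^*w)_x$, (1) and (4), we get $\|w\|_W\le C'\|Pw\|_*$ on $W_0$. By (7), $P(nw_n)\to h$, so $nw_n$ is a Cauchy sequence in $W$. By (8), its limit $\xi$ satisfies $J'(\xi,h)=\int_0^T\bar a\,h\,dt$. If this number were negative, (D) would make $u_n$ cheaper than $u^*$ for large $n$. So again $\int_0^T\bar a\,h\,dt\ge0$.

Finally, let $U_{\rm ad}$ be pointwise. Apply this inequality to the control equal to $u$ on $S=\{\bar a\,h<0\}$ and to $u^*$ elsewhere. It shows that $S$ is a null set. We have proved the main theorem.

**Theorem 3.** *Let $U_{\rm ad}$ be convex and let $(y^*,u^*)$ solve problem (3). Assume either (a) and (b), or (D). Then the adjoint system (6) has a solution $z\in W$ such that*

$$\int_0^T\Big\{\int_0^1\big[L_u^*-z\big]\,dx\Big\}\big[u(t)-u^*(t)\big]\,dt\ge0\qquad\text{for all }u\in U_{\rm ad}.\tag{9}$$

*If $U_{\rm ad}$ is pointwise, then every $u\in U_{\rm ad}$ satisfies*

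$$\Big\{\int_0^1\big[L_u^*-z\big]\,dx\Big\}\big[u(t)-u^*(t)\big]\ge0\qquad\text{for a.e. }t\in[0,T].\tag{10}$$

Theorem 3 of [6] asserts (10) with $\kappa_0L$ in place of $L$ and $z(T)=\phi$, for some $\kappa_0\ge0$ and $\phi\in V^*$ with $(\kappa_0,z)\ne0$. The theorem above gives it with $\kappa_0=1$ and $\phi=0$.

## 4 Free final horizon case

In the free horizon problems of [6], the controls take values in an arbitrary set $M\subset\mathbb R$, the final time $t_1$ varies, and $y(t_1)=y_1$ is prescribed. Theorems 4 and 6 there assert, in particular, that the Hamiltonian vanishes. When $y^*(t,\cdot)\in C^2[0,1]$, the state equation and boundary conditions reduce both assertions to

$$\kappa_0\int_0^1L\,dx=\int_0^1y_t^*z\,dx\qquad\text{for a.e. }t\in(0,t_1).\tag{11}$$

Here $L$ is evaluated along the optimal solution, $z$ solves the adjoint equation, and $(\kappa_0,z)\neq0$. A vanishing Hamiltonian is to be expected only for autonomous problems, whereas $f$ may depend on $t$. We use this to build a counterexample.

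Partition $(0,\infty)$ into measurable sets $S_0,S_1,\dots$, each meeting every interval in positive measure. To do so, enumerate the pairs $(k,I)$ with $I$ a rational interval. For each pair, put into $S_k$ a nowhere dense compact subset of $I$ of positive measure, disjoint from those already chosen. Add the remaining points to $S_0$.

Let $v_0=0$ and $v_k=2^{-k}x^{k+1}(1-x)^2$ for $k\ge1$. Define

$$y^*(t,x)=\sum_k|S_k\cap(0,t)|\,v_k(x),\qquad f=y_t^*-\nu y_{xx}^*+y^*y_x^*,\qquad \mu(t)=\int_0^1y^*\,dx.$$

The $v_k$ are bounded in $C^2[0,1]$, so $f$ is bounded on bounded time intervals. The function $y^*$ satisfies both the homogeneous Dirichlet and the homogeneous Neumann conditions, and $\mu$ is strictly increasing.

Take $M=\{0\}$, $y_0=0$, $y_1=y^*(1,\cdot)$ and $L=y-\mu(1)$. The only trajectory is $y^*$, with cost $\int_0^{t_1}(\mu(t)-\mu(1))\,dt$. Thus $t_1=1$ is optimal, with or without the terminal constraint.

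For almost every $t\in S_k\cap(0,1)$, identity (11) reads

$$\kappa_0\big(\mu(t)-\mu(1)\big)=\int_0^1v_k(x)z(t,x)\,dx.$$

Both sides are continuous in $t$, since $z$ is a weak solution. Hence the equality holds for all $t\in(0,1)$ and all $k$. The case $k=0$ gives $\kappa_0=0$. The other cases then say that $x^2(1-x)^2z(t,x)$ is orthogonal to all polynomials, so $z=0$. This proves the following.

**Theorem 4.** *For both distributed and Neumann control, there is a free final horizon problem with $M=\{0\}$, affine $L$ and time-dependent $f$ whose optimal solution satisfies (11) only with $\kappa_0=0$ and $z=0$. Thus Theorems 4 and 6 of [6] do not hold as stated.*

We make no claim about versions of those theorems with further hypotheses.

## 5 Optimal (Neumann) boundary control problem

In this section $V=H^1(0,1)$ with its usual norm, and $W$, $W_0$, $\|\cdot\|_E$, $\|\cdot\|_*$ are defined accordingly. Now $\|v\|_\infty\le2\|v\|_V$, so (1) holds with a factor $2$.

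The controls are $y_x(t,0)=\alpha(t)$ and $y_x(t,1)=\beta(t)$, with $\alpha,\beta\in U_{\rm ad}$. As in [6, 11], the state is the unique $y\in W$ with $y(0)=y_0$ and

$$\langle y_t,v\rangle+\int_0^1(\nu y_xv_x+yy_xv)\,dx=\langle f+Bu,v\rangle\qquad\text{for all }v\in V,$$

where $u=(\alpha,\beta)$ and $\langle Bu,v\rangle=\nu\beta v(1)-\nu\alpha v(0)$. The cost and the assumptions on it are those of Section 2 with this two-component $u$. Define

$$\langle Pw,v\rangle=\langle w_t,v\rangle+\int_0^1\big(\nu w_xv_x+(y^*w)_xv\big)\,dx.$$

The cubic term no longer vanishes, but it can be absorbed. Pairing $g=Pw+\sigma ww_x$ with $w\in W_0$ gives

$$\frac12\frac d{dt}\|w\|^2+\nu\|w\|_V^2\le\nu\|w\|^2+\big(\|g\|_{V^*}+4\|y^*\|_V\|w\|\big)\|w\|_V+2\sigma\|w\|\|w\|_V^2.$$

On any interval $[0,\tau]$ where $\sigma\|w(t)\|\le\nu/4$, the last term is at most $\frac\nu2\|w\|_V^2$. Young's and Gronwall's inequalities then give (4) on $[0,\tau]$, with $C$ independent of $\tau\le T$. This proves (4) for $\sigma=0$. It also proves (4) for $\sigma=1$ when $C\|g\|_*<\nu/4$, because the continuous function $\|w(t)\|$ starts at $0$ and cannot reach $\nu/4$ for a first time.

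As in Section 3.2, the case $\sigma=0$ yields $z\in L^2(0,T;V)$ satisfying (5). Take $w=\chi(t)v$ there, with $v\in V$, $\chi\in C^1[0,T]$ and $\chi(0)=0$. We find, for almost every $t$,

$$\langle z(t),v\rangle_H=-\int_t^T\!\!\int_0^1\big(\nu z_xv_x+(y^*v)_xz+L_y^*v\big)\,dx\,ds.$$

This is the weak form of

$$z_t+\nu z_{xx}+y^*z_x=L_y^*,\qquad \nu z_x+y^*z=0\ \text{ at }x=0,1,\qquad z(T)=0.\tag{12}$$

The right side of (7) becomes $Bh/n$, which meets the smallness condition for large $n$. Therefore (8) holds with the vector $\bar a=(a_\alpha,a_\beta)$, where

$$a_\alpha(t)=\int_0^1L_\alpha^*\,dx+\nu z(t,0),\qquad a_\beta(t)=\int_0^1L_\beta^*\,dx-\nu z(t,1).$$

Section 3.4 applies with only the constants changed. This gives Theorem 5 of [6], again with $\kappa_0=1$ and $\phi=0$.

**Theorem 5.** *Let $U_{\rm ad}$ be convex and let $(y^*,\alpha^*,\beta^*)$ solve the fixed horizon Neumann problem. Assume either (a) and (b), or (D). Then (12) has a weak solution $z\in L^2(0,T;H^1(0,1))$ such that, for all $\alpha,\beta\in U_{\rm ad}$, the function*

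$$a_\alpha(t)\big[\alpha(t)-\alpha^*(t)\big]+a_\beta(t)\big[\beta(t)-\beta^*(t)\big]$$

*has nonnegative integral over $(0,T)$. If $U_{\rm ad}$ is pointwise, this function is nonnegative almost everywhere.*

## 6 A remark

One could read [6] as asserting the pointwise inequality for every closed convex $U_{\rm ad}\subset L^2(0,T)$ with interior points. That statement is false, even when all multipliers $\kappa_0\ge0$ and $\phi\in V^*$ are allowed.

Let $T=\nu=1$, $b(x)=x(1-x)$ and $\ell(t)=|t-\frac12|-\frac14$. In problem (3) take

$$y_0=b,\qquad f=2+bb',\qquad L=\ell(t)u,\qquad U_{\rm ad}=\Big\{u\ \Big|\ \int_0^1\ell u\,dt\ge0\Big\}.$$

Then $(y^*,u^*)=(b,0)$ is optimal. The constants $\pm1$ are admissible, so the pointwise inequality would force

$$\kappa_0\ell(t)=\int_0^1z(t,x)\,dx\quad\text{a.e.},\tag{13}$$

where $z_t+z_{xx}+bz_x=0$ with Dirichlet conditions.

The Dirichlet operator $-\partial_x^2-b\,\partial_x$ is a regular Sturm–Liouville operator with weight $\exp\int_0^xb$. It has simple eigenvalues $0<\lambda_1<\lambda_2<\cdots$, with $\lambda_k\sim k^2\pi^2$, and a complete system of eigenfunctions $e_k$. We claim that $\int_0^1e_k\,dx\ne0$ for every $k$.

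Write $e=e_k$ and $\lambda=\lambda_k$, and normalize $e'(0)=1$. Since $(e'^2+\lambda e^2)'=-2be'^2\le0$, we have $e'\le1$. The function $Z(x)=\int_0^xe$ is positive for small $x>0$. Suppose it has a first zero $r\in(0,1]$. Then $e(r)\le0$. Integrating $e''+be'+\lambda e=0$ over $(0,r)$, by parts twice in the middle term, gives

$$0=\big(e'(r)-1\big)+b(r)e(r)-2\int_0^rZ\,dx<0.$$

This contradiction proves the claim.

For $\phi\in V^*$ we have $z=\sum_kc_k\exp(-\lambda_k(1-t))\,e_k$, with coefficients of at most polynomial growth. The right side of (13) is therefore

$$\sum_kc_k\exp\big(-\lambda_k(1-t)\big)\int_0^1e_k\,dx,$$

which is analytic on $(-\infty,1)$. Since $\ell$ has a corner, $\kappa_0=0$, and the series vanishes identically. As $t\to-\infty$ its first nonzero term would dominate, so every $c_k$ is zero. Hence $z=0$.

For Neumann control, take $f=0$, $y_0=0$, $L=\ell(t)(\alpha+\beta)$ and the same $U_{\rm ad}$. The zero controls are optimal, and the pointwise inequality forces $\kappa_0\ell(t)=-z(t,0)$. The same argument applies with the eigenfunctions $\cos k\pi x$, $k\ge0$, none of which vanishes at $x=0$.

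Thus the distinction between (9) and (10) belongs to the problem itself and is not a limitation of the proof.

## 7 Conclusions

For convex control sets and costs satisfying (a) and (b), or (D), the two fixed horizon maximum principles of [6] follow from estimate (4). Its linear case gives the adjoint state together with the duality identity. Its nonlinear case shows that the error in that identity is of second order. The resulting conditions are normal, and they hold at almost every time when the constraint is pointwise. The examples show that they need not hold pointwise for other constraints, and that the free horizon statements of [6] require further hypotheses.
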